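# Blind Deconvolution on Unknown Graphs: Exact and Stable Recovery by Reciprocity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the localization of sparse sources that have diffused over a network when neither the diffusion filter nor the network is known. Diffusion on an undirected graph is a symmetric operator, so each pair of snapshots supplies one linear equation in the sources that does not involve the graph. We show that these reciprocity equations lead to exact recovery in polynomial time. For Bernoulli-Gaussian inputs with $s$ sources per snapshot on $N$ nodes, $s+N/s$ snapshots suffice, up to a factor polynomial in $\log N$ and in a conditioning parameter of the filter. The result covers heat, PageRank and consensus dynamics on every connected graph of bounded degree. The sample size can be as small as $\tilde O(\sqrt N)$, whereas an unstructured square dictionary requires more than $N$ samples. We prove that both terms are necessary, and that localization is stable under additive noise.

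## 1. Introduction

Heat in a sensor field, opinions in a social network and activity in the brain can all be modeled as signals that start at a few nodes and spread along edges. Graph signal processing describes the spreading by a graph filter, which is a function of a matrix encoding the topology. Finding the starting nodes when the filter is unknown is the blind deconvolution problem on graphs [1, 2]. Its exact recovery theory takes the graph as an input. In applications, the graph is often measured poorly or not at all.

**Problem description.** We observe $P$ snapshots $Y=HX\in\mathbb R^{N\times P}$, where $H$ is an unknown filter on an unknown graph and each column of $X$ has about $s$ nonzero entries. We ask whether $X$ can be recovered exactly, and from how many snapshots. If $H$ is treated as an arbitrary invertible matrix, this is dictionary learning. Then $P\le N$ linearly independent snapshots are useless, because every $X$ of full column rank explains them. We show that the answer changes once the graph is known to be undirected.

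**Related work and contributions.** Segarra et al. [2] approached blind deconvolution on a known graph by matrix lifting. Ye and Mateos [1], building on [3], obtained a linear program for the inverse filter. They gave exact and stable recovery conditions for inverse filters close to a prescribed guess, and listed imperfect graphs among the open issues. Global guarantees exist for circular convolution [4], where the eigenvectors are again known.

For imperfect graphs, [5] bounds the error caused by a small perturbation of the eigenvectors, and [6] proposes a nonconvex estimator that also corrects edges. For unknown graphs, [7] fits sparse combinations of heat kernels and guarantees convergence to a critical point. None of these proves exact recovery without the true graph. Dictionary learning does give exact recovery [8–10], from order $N\log N$ samples when $s$ is at most of order $\sqrt N$ [9].

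Our main result (Theorem 1) is a polynomial-time algorithm that sees only the snapshots and recovers $X$, up to one global scale, when $P=\tilde O(s+N/s)$. The filter can be any well-conditioned positive definite matrix that couples the nodes. It need not be sparse, close to the identity or of known parametric form. To our knowledge, this is the first exact guarantee for an unknown graph with fewer snapshots than nodes. Theorem 2 treats noise. Theorem 3 shows that the sample size is optimal up to logarithmic factors when the conditioning is fixed.

Several ingredients have precedents. Eliminating an unknown system between two outputs is the idea of the cross-relation method [11], which uses commutativity where we use symmetry. Thresholded refinement on fresh samples appears in [12]. Our initialization combines fourth moments [13] with the device of using an observation as a linear constraint [8]. The dense case, in which $P$ exceeds $N$, follows the whitening and rounding steps of [10].

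Section 2 states the model, Section 3 presents the algorithm, and Section 4 contains the guarantees. Proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\circ$ is the entrywise product. The vector $v_T$ is $v$ with its entries outside $T$ set to zero, and $A_{IJ}$ is a submatrix. For $d\in\mathbb R^N$ and a set $\mathcal E$ of node pairs, $D=\operatorname{diag}(d)$ and $|d|_{\mathcal E}=\max_{(i,j)\in\mathcal E}|d_i-d_j|$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2. Preliminaries and Problem Statement

### 2.1. Graph signal processing background

An undirected graph on $N\ge2$ nodes is represented by a symmetric shift operator $S$, such as its adjacency matrix or its Laplacian $L$. A graph filter is a matrix function $H=h(S)$, and it is symmetric whatever $h$ and $S$ are. For any symmetric matrix $A$, we write $\mathcal L_A$ for the Laplacian of the graph with weights $A_{ij}^2$. Thus

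$$d^\top\mathcal L_Ad=\sum_{i<j}A_{ij}^2(d_i-d_j)^2=\tfrac12\|DA-AD\|_F^2 .$$

### 2.2. Graph-filter models of network diffusion

Both of our assumptions are expressed through one parameter $\kappa\ge2$.

**Assumption 1 (Invertible diffusion).** $H$ is symmetric and $\kappa^{-1}I\preceq H\preceq I$.

**Assumption 2 (Coupling).** At least one of the following holds.

- (a) The graph $\mathcal E_H=\{(i,j):i\ne j,\ |H_{ij}|\ge1/\kappa\}$ is connected, and $\|DH-HD\|\le\kappa|d|_{\mathcal E_H}$ for all $d$.
- (b) The second smallest eigenvalue of $\mathcal L_H$ is at least $1/\kappa$.

Some coupling is needed, since for diagonal $H$ each row of $X$ has its own scale ambiguity. Condition (a) holds whenever $\mathcal E_H$ has diameter at most $\kappa$, regardless of the other entries of $H$. Condition (b) allows dense filters with no large off-diagonal entry. The standard diffusion models satisfy (a) on graphs of any diameter.

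**Proposition 1.** *Let $L$ be the Laplacian of a connected unweighted graph with maximum degree $\Delta$, and let $t>0$. Let $H$ be $e^{-tL}$, or $(I+tL)^{-1}$, or $\prod_l(I-a_lL)$ with $0<a_l\le1/(4\Delta)$ and $\sum_la_l=t$. Then Assumptions 1 and 2(a) hold with $\kappa=\max\{2,\ e^{4t\Delta},\ e^{2t\Delta}/t\}$.*

*Proof.* See Appendix C.

### 2.3. Problem formulation

**Definition 1 (Bernoulli-Gaussian model).** The entries of $X$ are $X_{ip}=\Omega_{ip}\gamma_{ip}$, where $\Omega_{ip}\sim\text{Bernoulli}(\theta)$ and $\gamma_{ip}\sim\text{Normal}(0,1)$ are all independent. We put $s=\theta N$.

This is the model of [1] up to normalization. We are given $Y=HX$, the numbers $\theta$ and $\kappa$, and which alternative of Assumption 2 holds. The goal is to return a nonzero multiple of $X$. Throughout,

$$\ell=\log(NP),\qquad \Lambda=\kappa\ell .$$

## 3. Linear Equations for Symmetric Graph Filters

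### 3.1. A reformulation without the graph

Symmetry of $H$ gives $x_q^\top y_p=y_q^\top x_p$ for any two snapshots. Hence $X$ solves

$$Y^\top U=U^\top Y. \tag{1}$$

These $\binom P2$ linear equations involve neither the graph nor the filter. There are about $sP$ unknown amplitudes, which suggests that $P$ of order $s$ could be enough.

The equations express everything that symmetry implies. If $Y$ has full column rank and $U$ solves (1), then $U=BY$ for the symmetric matrix

$$B=UY^++(UY^+)^\top-(Y^+)^\top U^\top YY^+, \tag{2}$$

where $Y^+$ is the pseudoinverse. So $X+tU$ is explained by the filter $(H^{-1}+tB)^{-1}$ for all small $t$.

### 3.2. Algorithm

Once the support of $X$ is known, (1) is a linear system that we can solve. The difficulty is to find the support. Gaussian amplitudes can be arbitrarily small, and for $P<N$ the filter cannot be learned to matching accuracy. We therefore learn a *decoder*, a map $\phi$ from a snapshot to an estimate of its sources, and improve it by enforcing (1).

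The snapshots are divided into disjoint batches of size $m$. For vector-valued functions $g,g'$ of a snapshot, define

$$\hat\Gamma(g,g')=\frac1{\nu m}\sum_{q\in\text{batch}}g(y_q)g'(y_q)^\top,$$

where $\nu\approx\theta$ is the second moment of a source entry. Given another such function $\zeta$, the *reciprocity residual* of $\phi$ is

$$R_\zeta\phi(y)=\frac1{\nu m}\sum_{q\in\text{batch}}\zeta(y_q)\big[\phi(y_q)^\top y-y_q^\top\phi(y)\big]. \tag{3}$$

Each use of $\hat\Gamma$ or $R$ takes a fresh batch. The residual vanishes for a perfect decoder. For a suitable $\zeta$, it approximates the negative of the decoding error.

Fix an odd $C^2$ function $\psi$ with $\psi(t)=t$ for $|t|\le1$ and $\psi(t)=0$ for $|t|\ge2$. Put $\psi_\tau(t)=\tau\psi(t/\tau)$. The smooth threshold $\eta_\tau(t)=t-\psi_\tau(t)$ acts entrywise. The parameters $\alpha,\epsilon,\theta_0,m$ are set in (5), and $\rho$ is the noise level of Section 4.2, equal to zero for exact data.

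**Algorithm 1 (Blind deconvolution by reciprocity).**

1. If $\theta>\theta_0$, compute $\tilde X$ by the linear programs of Appendix A.5 and go to step 5.
2. Split the snapshots into two halves. Learn a decoder on each half by steps 3 and 4, and apply it to the other half. Call the result $\tilde X$.
3. Compute a rough filter $\hat H$, an approximate inverse $\Theta$ and a rough decoder $z$ (Appendix A.2). Set $\phi=z$ and $\sigma=\alpha^4$.
4. While $\sigma\ge\max\{\rho/\epsilon,(NP)^{-5}\}$:
   - equalize the gains of the coordinates of $\phi$ (Appendix A.3);
   - replace $\phi$ by $\eta_{\sigma/\ell}(\phi+R_{\Theta z}\phi)$, and halve $\sigma$.
5. If $\rho>0$, return $\tilde X$. Otherwise return a nonzero solution of (1) supported in $\operatorname{supp}\tilde X$.

The running time is polynomial in $N$ and $P$ in real arithmetic. Convex programs and spectral decompositions are needed only to inverse-polynomial accuracy.

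## 4. Recovery Guarantees

### 4.1. Exact recovery conditions

**Theorem 1 (Exact recovery).** *There is an absolute constant $C_0$ with the following property. Let $H$ satisfy Assumptions 1 and 2, and let $X$ be Bernoulli-Gaussian with $0<\theta\le1/2$. If*

$$P\ \ge\ \Lambda^{C_0}\Big(s+\frac Ns\Big), \tag{4}$$

*then Algorithm 1, applied to $Y=HX$, returns a nonzero multiple of $X$ with probability at least $1-1/(NP)$.*

*Proof.* See Appendix A.

For polylogarithmic $\kappa$ and $s=N^a$ with $0<a<1$, the sample size is $\tilde O(N^{\max\{a,1-a\}})$. The snapshots then span a vanishing fraction of the dimensions, so they do not determine $H$. Even so, every source is located and every amplitude is recovered up to one common factor. By Proposition 1, this applies to heat diffusion for a fixed time on any connected graph of bounded degree.

### 4.2. Stable recovery from noisy data

Now let $y_p=Hx_p+n_p$. The noise entries are i.i.d., symmetric, independent of $X$, and bounded by $\rho\sqrt\theta$. The root mean square of a source entry is $\sqrt\theta$, so $\rho$ is a noise-to-signal ratio. Gaussian noise is covered by truncation, at the cost of a factor $\ell$ in $\rho$.

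**Theorem 2 (Stable recovery).** *Assume the conditions of Theorem 1, and let $\theta,\rho\le\Lambda^{-C_0}$. With probability at least $1-1/(NP)$, we have $\operatorname{supp}\tilde X\subseteq\operatorname{supp}X$ and*

$$|\tilde X_{ip}-g_{ip}X_{ip}|\le\Lambda^{C_0/2}\rho+(NP)^{-4}\qquad\text{for all }i,p .$$

*Here $g_{ip}\in[1/2,2]$ depends only on $i$ and on the half of the data containing $p$. Moreover, every source with $|X_{ip}|>4\Lambda^{C_0/2}\rho$ is detected.*

*Proof.* See Appendix A.

### 4.3. Necessary conditions

**Theorem 3 (Lower bound).** *Let $\kappa=10$, $\theta\le1/2$ and $P\le\max\{s/2,\ N/s\}$. There is a distribution on filters satisfying Assumptions 1 and 2(a) under which any estimator, efficient or not, returns a nonzero multiple of $X$ with probability at most $Ce^{-cs}$.*

*Proof.* See Appendix B.

Thus $P>(s+N/s)/3$ is necessary for large $s$, which matches (4) up to logarithmic factors.

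Assumption 2 cannot be weakened to mere connectivity. Take $H=\frac12(I+\mathbf 1\mathbf 1^\top/N)$ and $P\le N-2$, and choose a nonconstant $d$ with $X^\top d=0$. Then $Y^\top DX=\frac12X^\top DX$ is symmetric. If $X$ has full column rank and no zero row, (2) shows that $(I+tD)X$ is a different explanation of the data with the same support.

## 5. Concluding Summary and Future Work

The sources of a well-conditioned, coupled diffusion can be recovered exactly without the graph. The number of snapshots needed is $s+N/s$ up to logarithmic factors, and a polynomial-time algorithm attains it.

The exponent $C_0$ in our proof is large, so the result is asymptotic, and we report no experiments. Open questions include a practical algorithm with a comparable guarantee, the sharp constant in the sample size, and the extension to indefinite filters.

## Appendix A. Proof of Theorems 1 and 2

We first collect probabilistic tools (A.1) and construct a rough decoder (A.2). We then show that each round halves its error (A.3), and that (1) has a one-dimensional solution space on the true support (A.4). Dense sources are treated in A.5.

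### A.1. Conventions and tools

Write $a\lesssim b$ for $a\le\Lambda^Cb$. An event is *negligible* if its probability is at most $e^{-c\ell^2}$. Its complement holds *with overwhelming probability* (w.o.p.). By (4), $\ell$ is as large as we wish, and a union of $(NP)^C$ negligible events is negligible. Set

$$\alpha=\Lambda^{-C_1},\quad \epsilon=\alpha^5,\quad \beta=\alpha^7,\quad r=\beta^5,\quad \theta_0=r^{21},\quad m=\lceil\theta_0^{-2}(s+1/\theta)\rceil. \tag{5}$$

The exponents hidden in $\lesssim$ do not depend on $C_1$. We take $C_1$ much larger than all of them, and then $C_0$ much larger than $C_1$. In particular $\alpha,\theta\ge1/P$. We use at most $\Lambda^C\beta^{-2}$ batches, which (4) provides. Statements about a fresh batch or snapshot are conditional on all earlier batches. Until A.5, we assume $\theta,\rho\le\theta_0$.

We condition on $|\gamma_{ip}|\le\ell$ for all $i,p$. This changes the law of $X$ negligibly and preserves independence and symmetry. Under this law, let $\nu_k=\mathbb E X_{11}^k$ and $\nu=\nu_2\in[\theta/2,\theta]$.

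We use three standard inequalities.

- *Chernoff* [14]. For independent $Z_k\succeq0$ of dimension at most $N$ with $\|Z_k\|\le\omega$, w.o.p. $\|\sum Z_k\|\le C(\|\sum\mathbb EZ_k\|+\ell^2\omega)$.
- *Bernstein* [14]. For independent $Z_k$ of dimensions at most $N$ with $\|Z_k\|\le\omega$, w.o.p. $\|\sum(Z_k-\mathbb EZ_k)\|\le C(\ell\sqrt v+\ell^2\omega)$. Here $v$ bounds the norms of $\sum\mathbb EZ_kZ_k^\top$ and $\sum\mathbb EZ_k^\top Z_k$.
- *Concentration on the cube* [15, Chs. 3 and 5]. Let $F$ be a function of independent uniform signs, and let $V$ be the sum of its squared changes under single sign flips. Then $\operatorname{Var}F\le\mathbb EV/4$. If $V\le v$ everywhere, then $\Pr(|F-\mathbb EF|>t)\le2e^{-ct^2/v}$.

**Admissible maps.** A snapshot is generated by $\xi=(x,n)$, and $T$ denotes the support of $x$. We regard $x$, $n$, $y$ and decoders as functions of $\xi$. A map $f(\xi)\in\mathbb R^N$ is *admissible* if it is odd and supported in $T$. Let $J_f(\xi)$ have columns $f(\xi)-f(\xi^{(j)})$, where $\xi^{(j)}$ is $\xi$ with its $j$th sign flipped, $1\le j\le2N$. Define

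$$[f]=\sup_\xi\|J_f(\xi)\| .$$

For example, $[x]\le2\ell$. Flipping all signs in turn shows that $\|f\|\le N[f]$. Given the magnitudes of the entries of $\xi$, the variable $u^\top f$ is centered, and concentration on the cube gives

$$\mathbb E(u^\top f)^2\le\tfrac14\mathbb E\|J_f^\top u\|^2\le\tfrac14[f]^2\|u_T\|^2,\qquad |u^\top f|\le\ell[f]\,\|u_T\|\ \text{ w.o.p.} \tag{6}$$

Each decoder will be shown to agree w.o.p. with an admissible map whose bounds hold everywhere. The probabilities of disagreement therefore only add up from one step to the next.

**Tame vectors.** Call $g(\xi)$ *$M$-tame* if $\mathbb Egg^\top\preceq\theta M^2I$, if $\|g\|\le NM$ always, and if w.o.p.

$$\|g\|_\infty\le\ell M,\qquad \|g\|^2\le2\ell^4(s+1)M^2 .$$

For a fixed matrix $A$, the vector $Af$ is $\|A\|[f]$-tame, by (6) and the bound $|T|\le2s+\ell^2$, which holds w.o.p. The vector $An$ is $\|A\|\rho$-tame. Tameness constants add under sums.

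Let $\Gamma(g,g')=\nu^{-1}\mathbb Egg'^\top$. Then $\Gamma(x,x)=I$. Cauchy-Schwarz gives $\|\Gamma(f,x)\|\le[f]$, and $\|\Gamma(g,g')\|\le2MM'$ when $g$ is $M$-tame and $g'$ is $M'$-tame.

**Small matrices and remainders.** Call a matrix *$\delta$-small* if, w.o.p. over a fresh $T$, its principal submatrix on $T\cup\{i\}$ has norm at most $\delta$ for every $i$. Its entries are then at most $\delta$, because the event $j\in T$ is not negligible.

Call $w(\xi)$ a *$\delta$-remainder* if w.o.p. $\|w\|_\infty\le\ell\delta$ and $w_T$ agrees with an admissible map $h$ with $[h]\le\delta$. Two sources of remainders will be used.

- If $Z$ is $\delta$-small and $f$ is admissible, then $Zf$ is a $\delta[f]$-remainder.
- If w.o.p. the rows of $B$ indexed by $T\cup\{i\}$ form a matrix of norm at most $\delta$ for every $i$, then $Bn$ is a $2\rho\sqrt\theta\,\delta$-remainder.

In both cases, take $h=w_T$, set to zero on the exceptional supports. Sign flips preserve $T$, so the bound on $[h]$ is immediate. The bound on $\|w\|_\infty$ follows from concentration on the cube.

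The first part of the next lemma is a version of the submatrix bound in [16].

**Lemma 1.** *(i) A fixed matrix $F$ is $\ell^C(\|F\|_{\max}+\sqrt\theta\|F\|)$-small. (ii) If $g,g'$ are $1$-tame, then w.o.p. $\hat\Gamma(g,g')-\Gamma(g,g')$ is $\ell^C\theta_0$-small and $\|\hat\Gamma(g,g)\|\le\ell^C/\theta$.*

**Proof.** (i) The diagonal contributes at most $\|F\|_{\max}$. Split the rest of $F$ into $O(\ell)$ levels, according to the sibling dyadic intervals $I,J$ that separate the row index from the column index. Within a level, the blocks $F_{IJ}$ occupy disjoint rows and columns. So it suffices to bound one block, for which $T\cap I$ and $T\cap J$ are independent.

By scalar Chernoff, w.o.p. every column of $F_{T\cap I,J}$ has squared norm at most $\omega=C(\theta\|F\|^2+\ell^2\|F\|_{\max}^2)$. Matrix Chernoff over the columns then gives

$$\|F_{T\cap I,T\cap J}\|^2\le C(\theta\|F\|^2+\ell^2\omega).$$

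The scalar step also bounds the extra row and column $i$.

(ii) Let $T'=T\cup\{i\}$, independent of the batch. For a snapshot $q$ in the batch, scalar Chernoff over $T$ shows that w.o.p. $\|(g_q)_{T'}\|^2$ and $\|(g'_q)_{T'}\|^2$ are at most $\omega=C\ell^4(\theta s+1)$. By Markov's inequality, this remains true conditionally on $T$, for all $T$ outside a negligible set.

Fix such a $T$ and discard the summands $(g_q)_{T'}(g'_q)_{T'}^\top$ that violate these bounds. This changes their mean negligibly. Bernstein applies with $v=m\theta\omega$ and bounds the deviation of $\hat\Gamma$ on $T'$ by

$$C\ell\sqrt{\omega/(\theta m)}+C\ell^2\omega/(\theta m)\le\ell^C\theta_0 .$$

Markov's inequality turns this joint statement into the claimed one. The last bound follows from Chernoff with $\omega=2\ell^4(s+1)$. ∎

**Lemma 2 (Thresholding).** *Let $d\in[1/2,2]^N$. Let $w$ be a $(\tau/\ell)$-remainder, and let $h$ be the admissible version of $w_T$. Then w.o.p.*

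$$\eta_\tau(Dx+w)=Dx+h-g,\qquad g=\psi_\tau(Dx+h).$$

*The map $g$ is admissible, $[g]\le C\tau$, and $\|\Gamma(g,x)\|\le C\tau(\tau+e^{-c\ell^2})^{1/2}$.*

**Proof.** The identity holds because the entries outside $T$ are w.o.p. at most $\tau$, and so are set to zero.

Let $v=Dx+h$. For any flip $j$ other than that of $x_i$, Taylor's formula gives

$$(J_g)_{ij}=\psi_\tau'(v_i)(J_h)_{ij}+O\big((J_h)_{ij}^2/\tau\big).$$

The second-order terms have absolute row and column sums at most $C[h]^2/\tau$, which therefore bounds their spectral norm. The entries for the flip of $x_i$ in row $i$ form a diagonal matrix of norm $O(\tau)$. Hence $[g]\le C\tau$.

Row $i$ of $J_g$ vanishes if $i\notin T$. It also vanishes if $|x_i|>8\tau$ and $|h_i|\le\tau$, since then $|v_i|>2\tau$ before and after any flip. By (6), the row is nonzero with probability at most $C\theta(\tau+e^{-c\ell^2})$. Applying (6) again gives

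$$\mathbb E(u^\top g)^2\le C\tau^2\theta(\tau+e^{-c\ell^2})\|u\|^2,$$

and Cauchy-Schwarz finishes the proof. ∎

### A.2. Initialization

**Lemma 3.** *In polynomial time one can compute $\hat H$, $\Theta$ and a decoder $z$ such that, w.o.p.,*

$$\|\hat H-H\|_{\max}\le\beta,\qquad \|\Theta H-I\|_{\max}\le\beta,\qquad \|\Theta\|\lesssim1,$$

*and $z=x+f_0$ w.o.p. for an admissible $f_0$ with $[f_0]\le\epsilon$.*

**Proof.** *Step 1: moments.* For $k\in\{4,6\}$, define on a batch

$$\hat M_k(a_1,\dots,a_k)=\frac1{m\nu_k}\sum_p\prod_{t=1}^ka_t^\top y_p,\qquad \hat M_k(u)=\hat M_k(u,\dots,u).$$

For fixed unit vectors, w.o.p.

$$\Big|\hat M_k(a_1,\dots,a_k)-\sum_j\prod_t(Ha_t)_j\Big|\le\ell^C\theta_0\le r^{20}. \tag{7}$$

To see this, expand the mean of the product in cumulants. The cumulant of order $k$ equals $\nu_k\sum_j\prod_t(Ha_t)_j+O(\theta^2)$. Every other term is a product of at least two cumulants of size $O(\theta)$, and $\nu_k\ge c\theta$. Each factor $a_t^\top y$ has second moment at most $2\theta$ and is w.o.p. at most $2\ell^2$. Bernstein then bounds the fluctuation by $\ell^C/\sqrt{\theta m}$.

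Let $\mathcal U=\{u:\|u\|\le\kappa,\ \|u\|_1\le\kappa/r\}$, and note that $\kappa/r\le r^{-3/2}$. Applying (7) to coordinate vectors gives

$$\big|\hat M_k(u)-\|Hu\|_k^k\big|\le r\qquad\text{for all }u\in\mathcal U+\mathcal U .$$

*Step 2: candidate columns.* Let $\mathcal N_i=\{a:\hat M_4(e_a,e_a,e_i,e_i)\ge r^8\}$. By (7) and $H_{ii}\ge1/\kappa$, this set contains every $a$ with $|H_{ai}|\ge r^3$. It is contained in the deterministic set

$$\mathcal N_i^+=\Big\{a:\sum_jH_{aj}^2H_{ij}^2\ge r^8/2\Big\},\qquad |\mathcal N_i^+|\le2r^{-8}.$$

A snapshot has $|x_i-1|\le r^3$ with probability at least $c\theta r^3$. Independently, by Chebyshev's inequality, $y-x_iHe_i$ is at most $r^3$ throughout $\mathcal N_i^+$ with probability at least $1/2$. So w.o.p., for every $i$, some snapshot $p$ in the batch satisfies

$$\|(y_p)_{\mathcal N_i}-He_i\|_\infty\le2r^3. \tag{8}$$

*Step 3: testing the candidates.* For every pair $(i,p)$, minimize the convex function $\hat M_4(u)$ to accuracy $r$, subject to $u\in\mathcal U$ and $u^\top(y_p)_{\mathcal N_i}\ge1-2r$. Keep the result if $\hat M_4(u)\le1+20r$ and $\hat M_6(u)\ge1-20r$.

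Any kept vector has $\|Hu\|_\infty^2\ge\|Hu\|_6^6/\|Hu\|_4^4\ge1-Cr$. Therefore, for some index $j$ and some sign,

$$\|Hu\mp e_j\|_4\le Cr^{1/4},\qquad \|(Hu)^{\circ3}\mp e_j\|\le Cr^{1/4}. \tag{9}$$

Every index occurs. Indeed, let $u^*$ minimize $\frac12u^\top Hu-u_i+r\|u\|_1$. Optimality gives

$$\|Hu^*-e_i\|_\infty\le r,\qquad u^{*\top}Hu^*+r\|u^*\|_1=u_i^* .$$

Thus $u^*\in\mathcal U$ and $\|Hu^*\|_4^4\le(1+r)^4+r^2\kappa^2\le1+6r$. For a pair satisfying (8), $u^*$ is feasible, and every feasible $u$ has $(Hu)_i\ge1-3r$. The computed minimizer is therefore kept, and its index is $i$.

Two kept vectors have the same index exactly when $\min_\pm\hat M_4(u\pm u')<1/2$. Select one vector for each index.

*Step 4: labels.* By (7) and (9), the vectors $\hat M_4(u,u,u,\cdot)$ are the columns of $H$, up to order, signs and an entrywise error $Cr^{1/4}$. Choose the order and signs that maximize the trace, which is an assignment problem. For a signed permutation matrix $Q$,

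$$\operatorname{tr}H-\operatorname{tr}(HQ)=\tfrac12\operatorname{tr}\big[(I-Q)^\top H(I-Q)\big]\ge\frac{\|I-Q\|_F^2}{2\kappa}.$$

The errors change this difference by at most $Cr^{1/4}\|I-Q\|_F^2$, because $I-Q$ has integer entries. So the chosen order and signs are correct. We obtain $\hat H$, and vectors $u_1,\dots,u_N$ with $\|(Hu_j)^{\circ3}-e_j\|\le Cr^{1/4}$.

Consequently, for any previously chosen $a$ with $\|a\|\le2\kappa$, the values $\hat M_4(u_j,u_j,u_j,a)$ on a fresh batch estimate $Ha$ entrywise to within $\beta/4$.

*Step 5: an approximate inverse of bounded norm.* Let $\mathcal R$ be the set of rows of $\Theta$ still to be found, and let $G$ consist of the corresponding rows of $H^{-1}$. Start from $B=0$ and repeat the following.

- Estimate $BH-GH$ entrywise on a fresh batch. This is possible because $GH$ consists of rows of $I$.
- If at least half of the rows have all estimates at most $3\beta/4$ in magnitude, put those rows of $B$ into $\Theta$. Restart with the remaining rows.
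- Otherwise, in each row having a larger estimate, choose one such entry. Move the corresponding entry of $B$ by $\beta/2$ against the sign of the estimate. Then delete the singular components of $B$ that exceed $2\kappa$.

The potential $\operatorname{tr}[(B-G)H(B-G)^\top]$ starts at no more than $\kappa|\mathcal R|$. Each moved entry lowers it by at least $\beta^2/4$.

Deletion does not raise it. Write $\|a\|_H^2=a^\top Ha$. The potential is the sum of $\|(B-G)^\top q\|_H^2$ over an orthonormal basis of left singular vectors $q$ of $B$. For a deleted component, $\|B^\top q\|_H\ge2\sqrt\kappa$ and $\|G^\top q\|_H\le\sqrt\kappa$. Hence $\|(B-G)^\top q\|_H\ge\|G^\top q\|_H$.

So each phase has at most $8\kappa/\beta^2$ updates, and there are at most $\log_2(2N)$ phases. We get $\|\Theta H-I\|_{\max}\le\beta$ and $\|\Theta\|^2\le4\kappa^2\log_2(2N)$.

*Step 6: the decoder.* Put $z=\eta_{\alpha^6}(\Theta y)$. By Lemma 1(i), $\Theta y-x=(\Theta H-I)x+\Theta n$ is a $\Lambda^C\beta$-remainder. Lemma 2 gives $[f_0]\le C\alpha^6\le\epsilon$. ∎

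### A.3. Refinement

Under Assumption 2(a), let $\mathcal E=\{(i,j):i\ne j,\ |\hat H_{ij}|\ge1/(2\kappa)\}$, which contains $\mathcal E_H$. Under 2(b), let $\mathcal E$ contain all pairs. In both cases $\mathcal E$ is connected and

$$\|DH-HD\|\le\kappa|d|_{\mathcal E}.$$

A decoder has *level $\sigma$*, with *gains* $d$, if it agrees w.o.p. with $Dx+f$, where $f$ is admissible and

$$|d|_{\mathcal E}\le\sigma,\qquad [f]\le\sigma,\qquad \|\Gamma(f,x)\|\le\alpha\sigma. \tag{10}$$

The decoder $z$ has level $\alpha^4$ and unit gains. We write $K=DH-HD$ and $W=\Gamma(f,x)$.

In the next two lemmas, $\phi$ has level $\sigma$. We also assume that either $n=0$, or $\|D\|\le C$, $\sigma\le1$ and $\rho\le\epsilon\sigma$.

**Lemma 4.** *Let $(\zeta,A)$ be $(z,I)$, $(\Theta z,\Theta)$ or $(y,H)$. Then w.o.p.*

$$R_\zeta\phi=A(K+W^\top H)x-AHf+w, \tag{11}$$

*where $w$ is a $\Lambda^C\epsilon\sigma$-remainder. On a further batch, w.o.p.*

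$$\|\hat\Gamma(R_\zeta\phi,z)-AK\|_{\max}\lesssim\alpha\sigma. \tag{12}$$

**Proof.** Substituting $y=Hx+n$ and $\phi=Dx+f$ into (3), and using the symmetry of $H$, gives

$$R_\zeta\phi=\hat\Gamma(\zeta,K^\top x+Hf)\,x-\hat\Gamma(\zeta,Hx)\,f+\hat\Gamma(\zeta,\phi)\,n-\hat\Gamma(\zeta,n)\,\phi .$$

In each case $\zeta-Ax$ is $\Lambda^C\epsilon$-tame. By Lemma 1(ii), the first matrix differs from $A(K+W^\top H)$ by a $\Lambda^C\epsilon\sigma$-small matrix. The second differs from $AH$ by a $\Lambda^C\epsilon$-small matrix.

If noise is present, then $[Dx+f]\lesssim1$ and the fourth matrix is $\Lambda^C\rho$-small. The rows of the third matrix indexed by $T'=T\cup\{i\}$ have norm at most

$$\|\hat\Gamma(\zeta,\zeta)_{T'T'}\|^{1/2}\,\|\hat\Gamma(\phi,\phi)\|^{1/2}\lesssim\theta^{-1/2}.$$

Both noise terms are thus $\Lambda^C\rho$-remainders. This proves (11).

For (12), w.o.p. each $z_j$ is at most $2\ell$ in magnitude and is nonzero in at most $2\theta m$ snapshots of the batch. Hence $\|\hat\Gamma(w,z)\|_{\max}\lesssim\epsilon\sigma$. The rest of (11) is $\Lambda^C\sigma$-tame. By Lemma 1(ii) and $[f_0]\le\epsilon$, its contribution is entrywise within $\Lambda^C\epsilon\sigma$ of $AK+AW^\top H-AHW$. Now use $\|W\|\le\alpha\sigma$. ∎

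**Lemma 5 (Gain differences).** *From $O(\Lambda)$ batches one can compute numbers $\widehat\nabla_{ij}$ such that, w.o.p.,*

$$|\widehat\nabla_{ij}-(d_i-d_j)|\lesssim\alpha\sigma\qquad\text{for all }(i,j)\in\mathcal E .$$

*They are linear in $\phi$. They vanish if $\phi(y_q)^\top y_p=y_q^\top\phi(y_p)$ for all snapshots $p,q$ used.*

**Proof.** Under 2(a), take $\widehat\nabla_{ij}=\hat\Gamma(R_z\phi,z)_{ij}/\hat H_{ij}$. The bound follows from (12), since $K_{ij}=(d_i-d_j)H_{ij}$.

Under 2(b), start from $b^0=0$ and iterate

$$\phi^k=\phi+\operatorname{diag}(b^k)z,\qquad b^{k+1}_i=b^k_i+\hat\Gamma(R_y\phi^k,z)_{ii}.$$

While $\|b^k\|_\infty\le2\sigma$, the decoder $\phi^k$ has level $5\sigma$ and gains $d+b^k$. Since $(HK)_{ii}=-(\mathcal L_Hd)_i$, (12) gives

$$\|d+b^{k+1}-(I-\mathcal L_H)(d+b^k)\|_\infty\lesssim\alpha\sigma .$$

The matrix

$$I-\mathcal L_H=H\circ H+\operatorname{diag}\big(1-(H^2)_{ii}\big)$$

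is stochastic and positive semidefinite. So the errors only add up, and $\|b^k\|_\infty\le2\sigma$ persists for $k\le k_*=\lceil2\Lambda\rceil$. By the spectral gap, $(I-\mathcal L_H)^{k_*}d$ is within $\sqrt Ne^{-2\ell}\sigma\le\alpha\sigma$ of a constant vector. Take $\widehat\nabla_{ij}=b_j^{k_*}-b_i^{k_*}$.

The last two claims follow from (3), by induction on $k$ in the second case. ∎

The *equalization* step of Algorithm 1 is as follows. Compute $\widehat\nabla$ and $\hat d_i=\hat\Gamma(\phi,z)_{ii}$. Solve the linear program

$$\min_b\ \max_{(i,j)\in\mathcal E}|b_i-b_j-\widehat\nabla_{ij}|\quad\text{s. to }\ \|b-\hat d\|_\infty\le\alpha, \tag{13}$$

and replace $\phi$ by $\phi'=\operatorname{diag}(b)^{-1}\phi$.

**Proposition 2 (Contraction).** *Suppose $\phi$ has level $\sigma\le\alpha^4$ and gains in $[1/2,2]$, and that $\rho\le\epsilon\sigma$. After one round of step 4, w.o.p. the decoder has level $\sigma/2$ and gains in $[1-6\alpha,1+6\alpha]$.*

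**Proof.** Lemma 1(ii) gives $\|\hat d-d\|_\infty\le\alpha$, so $d$ is feasible in (13). Therefore $\|b-d\|_\infty\le2\alpha$, and Lemma 5 gives $|b-d|_{\mathcal E}\lesssim\alpha\sigma$. The new gains $d_i'=d_i/b_i$ lie within $5\alpha$ of one. They satisfy

$$d_i'-d_j'=\frac{(d_i-d_j)-(b_i-b_j)}{b_i}+\frac{(b_i-b_j)(b_j-d_j)}{b_ib_j}.$$

So $\phi'=D'x+f'$ has level $3\sigma$, and moreover $|d'|_{\mathcal E}\lesssim\alpha\sigma$.

Apply (11) to $\phi'$ with $A=\Theta$, and put $E=\Theta(K'+W'^\top H)$. Then $\|E\|\lesssim\alpha\sigma$ and

$$\phi'+R_{\Theta z}\phi'=D'x+Ex+(I-\Theta H)f'+w .$$

By Lemma 1(i), $(I-\Theta H)f'$ is a $\Lambda^C\beta\sigma$-remainder. Let $E^\circ$ be the off-diagonal part of $E$, and let $D''$ be $D'$ plus the diagonal of $E$. We obtain

$$\phi'+R_{\Theta z}\phi'=D''x+E^\circ x+w', \tag{14}$$

where $w'$ is a $\Lambda^C\epsilon\sigma$-remainder and $|d''|_{\mathcal E}\lesssim\alpha\sigma$.

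The vector $E^\circ x+w'$ is a $\Lambda^C\alpha\sigma$-remainder. Let $h$ be the sum of $(E^\circ x)_T$ and the admissible version of $w'_T$. Independence of the entries of $x$ gives $\Gamma((E^\circ x)_T,x)=\theta E^\circ$. Hence

$$[h]\lesssim\alpha\sigma,\qquad \|\Gamma(h,x)\|\lesssim\epsilon\sigma. \tag{15}$$

By Lemma 2 with $\tau=\sigma/\ell$, the new decoder is w.o.p. $D''x+h-g$. It satisfies

$$[h-g]\le C\sigma/\ell\le\sigma/2,\qquad \|\Gamma(h-g,x)\|\le\Lambda^C\epsilon\sigma+C\alpha^2\sigma\le\alpha\sigma/2 .$$

The bounds on $d''$ follow from those on $d'$ and $E$. ∎

**Proof of Theorem 2.** The loop stops after $O(\ell)$ rounds, at a level $\sigma<\max\{\rho/\epsilon,(NP)^{-5}\}$. Each decoder is independent of the half to which it is applied. So w.o.p., on all those snapshots, its output is supported in $T$. By (6), the output is within

$$\ell\sigma\le\Lambda^{C_0/2}\rho+(NP)^{-4}$$

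of $Dx$ in every entry. With probability at least $1-(NP)^{-2}$, all nonzero entries of $X$ exceed $(NP)^{-3}$ in magnitude. The detection claim follows. ∎

The same argument applies for every $\theta\le\theta_0$. For $\rho=0$ it gives $\operatorname{supp}\tilde X=\operatorname{supp}X$.

### A.4. The linear system

Assume $n=0$. Let $\mathcal K$ be the space of solutions of (1) supported in $\operatorname{supp}X$.

**Proposition 3.** *W.o.p., $\mathcal K$ is spanned by $X$.*

**Proof.** The idea is to run a linear version of the refinement. It contracts every error, yet it leaves every element of $\mathcal K$ unchanged. It is used only in the analysis, so it may depend on $H$.

*One batch determines the rest.* Fix a batch, with columns $X_0,Y_0$. By Lemma 1(ii), w.o.p. the matrix

$$A=H^{-1}X_0Y_0^\top/(\nu m)=\hat\Gamma(H^{-1}x,Hx)$$

differs from $I$ by a $\frac12$-small matrix. For $U_0\in\mathbb R^{N\times m}$, define a map supported in $T$ by

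$$\phi_{U_0}(x)=(A_{TT})^{-1}\big(H^{-1}X_0U_0^\top Hx\big)_T/(\nu m).$$

Set it to zero when $\|A_{TT}-I\|>1/2$. This map is admissible and linear in $U_0$. It has level $(NP)^C\|U_0\|_F$, with zero gains.

Let $U\in\mathcal K$ have columns $U_0$ in this batch. For $p$ outside the batch, (1) gives $Y_0^\top u_p=U_0^\top y_p$. Multiplying by $H^{-1}X_0/(\nu m)$ shows that, w.o.p. and for all such $U$ and $p$,

$$u_p=\phi_{U_0}(x_p),\qquad\text{and hence}\qquad\|u_p\|\le(NP)^C\|U_0\|_F. \tag{16}$$

*A linear round.* Use $z=x$, $\hat H=H$ and $\Theta=H^{-1}$. By [17], every connected graph has a distribution on spanning trees under which the expected tree distance between the ends of each edge is at most $C\log^2N$. Fix such a distribution for $\mathcal E$.

Integrate $\widehat\nabla$ along each tree from a fixed root, and average over the trees. This gives a vector $b$ that is linear in $\widehat\nabla$. By Lemma 5, $|d-b|_{\mathcal E}\lesssim\alpha\sigma$. Define

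$$\phi'=\phi-\operatorname{diag}(b)x,\qquad \phi^+=(\phi'+R_{\Theta z}\phi')_T .$$

The map $\phi\mapsto\phi^+$ is linear. Without noise, Lemmas 4 and 5 need no bound on $D$ or $\sigma$. The derivation of (14) and (15) therefore applies, and shows that the level is halved w.o.p.

*Conclusion.* Fix a large constant $C'$. Apply $O(\ell)$ linear rounds to $\phi_{U_0}$, for each $U_0$ in the standard basis of $\mathbb R^{N\times m}$, using the same batches. Since $\mathcal E$ is connected, the gains of a decoder of level $\sigma$ differ by at most $N\sigma$. By a union bound and linearity, there is a linear functional $\lambda$ with the following property. On one more fresh batch $X_*$, the final outputs satisfy

$$\|\phi^{\rm out}_{U_0}(X_*)-\lambda(U_0)X_*\|_F\le(NP)^{-C'}\|U_0\|_F\qquad\text{for all }U_0 .$$

For $U\in\mathcal K$, (16) and (1) make all residuals between observed snapshots vanish. No round changes the values $u_p$, so $\phi^{\rm out}_{U_0}(X_*)=U_*$.

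Suppose $\dim\mathcal K\ge2$. Choose a nonzero $U\in\mathcal K$ with $\lambda(U_0)=0$. Then $\|U_*\|_F\le(NP)^{-C'}\|U_0\|_F$. Applying (16) with the last batch in place of the first gives $\|U_0\|_F\le(NP)^C\|U_*\|_F$. For $C'>C$, this forces $U_0=0$. Then $U=0$ by (16), a contradiction. ∎

Together with the support recovery of A.3, this proves Theorem 1 for $\theta\le\theta_0$.

### A.5. Dense sources

Let $\theta_0<\theta\le1/2$. Now (4) gives $P\ge\Lambda^{C_0}\theta_0N$. By Bernstein, w.o.p.

$$\|XX^\top/(\nu P)-I\|\le\delta:=\ell^C\sqrt{N/(\theta P)} .$$

Put $\hat H=(YY^\top/(\nu P))^{1/2}$. The inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for $A,B\succeq0$ gives $\|\hat H-H\|\le\sqrt\delta$. For each $i$, solve

$$\min_u\|u^\top Y\|_1\quad\text{s. to }\ u^\top\hat He_i=1 .$$

With $w=Hu$, this minimizes $\|w^\top X\|_1$ subject to $a^\top w=1$, where $\|a-e_i\|\le\kappa\sqrt\delta$.

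Write $w=w_ie_i+w'$ with $w'_i=0$. We claim that w.o.p., for all $i$ and $w'$,

$$\sum_{p:X_{ip}=0}|w'^\top x_p|\ge c\theta P\|w'\|,\qquad \Big|\sum_p\operatorname{sgn}(X_{ip})\,w'^\top x_p\Big|\le\ell^2\sqrt{NP}\,\|w'\|. \tag{17}$$

For the first bound, Khintchine's and Jensen's inequalities give $\mathbb E|w'^\top x|\ge c\theta\|w'\|$. Symmetrization, contraction and bounded differences [15] bound the deviation of the sum by $C\ell^2\sqrt{NP}$, uniformly over unit $w'$. This is much smaller than $\theta P$. The second bound is Hoeffding's inequality in each coordinate.

Let $X_i$ be row $i$ of $X$, so that $\|X_i\|_1\le\ell P$. By (17), every feasible $w$ satisfies

$$\|w^\top X\|_1\ge|w_i|\,\|X_i\|_1+c\theta P\|w'\|\ge\frac{\|X_i\|_1}{a_i}+\big(c\theta-2\kappa\ell\sqrt\delta\big)P\|w'\| .$$

The last coefficient is at least $c\theta P/2$. So the unique minimizer is $e_i/a_i$, and it yields the row $X_i/a_i$. By this linear growth, a solution of inverse-polynomial accuracy, thresholded at $(NP)^{-4}$, has the support of $X_i$ whenever all nonzero entries exceed $(NP)^{-3}$. These rows form $\tilde X$.

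Finally, let $U\in\mathcal K$. Since $Y$ has full row rank, (1) gives $U=BX$ for a square matrix $B$. The first bound in (17) forces $B$ to be diagonal. Then (1) gives $BH=HB$, and Assumption 2 makes $B$ a multiple of $I$. This completes the proof of Theorem 1. ∎

## Appendix B. Proof of Theorem 3

Let $H_0$ be tridiagonal, with diagonal entries $0.6$ and adjacent entries $0.15$. Let $\mathcal B$ be the set of symmetric matrices within spectral distance $1/(100N)$ of $H_0$. For $H\in\mathcal B$, the spectrum lies in $[0.29,0.91]$, the graph $\mathcal E_H$ is the path, and $\|DH-HD\|\le0.31|d|_{\mathcal E_H}$. So the assumptions hold with $\kappa=10$. By conditioning on its randomness, we may take the estimator to be deterministic.

*The case $P\le s/2$.* Draw $H$ uniformly from $\mathcal B$. With probability at least $1-Ce^{-cs}$, every column of $X$ has more than $s/2$ nonzero entries. Fix such a support $\mathcal S$. Then $|\mathcal S|\ge\binom P2+2$, and $X$ has rank $P$ almost surely. Consider

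$$\mathcal M=\{(X,Y):\operatorname{supp}X=\mathcal S,\ \operatorname{rank}X=P,\ X^\top Y=Y^\top X\}.$$

This is an analytic vector bundle over an open set of matrices $X$. By (2), with the roles of the matrices exchanged, $H\mapsto HX$ maps the symmetric matrices onto each fiber. So the law of $(X,Y)$ is absolutely continuous on $\mathcal M$.

For fixed $Y$, the compatible $X$ form an open subset of a linear space of dimension at least $|\mathcal S|-\binom P2\ge2$. The estimator succeeds on at most a line in that space. The projection $(X,Y)\mapsto Y$ is analytic, so it has locally constant rank outside a null set. By the constant rank theorem and Fubini's theorem, the success set is null.

*The case $P\le1/\theta$.* Draw $H$ uniformly from the tridiagonal matrices in $\mathcal B$. Call a node $i\in\{2,5,8,\dots\}$ with $i<N$ *isolated* if row $i$ of $X$ has exactly one nonzero entry and rows $i\pm1$ vanish. These events are independent, and each has probability at least $P\theta(1-\theta)^{3P}\ge\theta/64$. So at least two nodes are isolated with probability $1-Ce^{-cs}$.

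Fix such a support and an isolated node $i$. For $t>0$, multiply row $i$ of $X$ by $t$, and divide $H_{ii}$, $H_{i,i\pm1}$ and $H_{i\pm1,i}$ by $t$. This preserves $Y$ and the symmetry of $H$. Different values of $t$ give non-proportional sources, because $X$ has another nonzero entry. The success set thus meets each orbit at most once. By Fubini's theorem, it is null. ∎

## Appendix C. Proof of Proposition 1

The spectrum of $L$ lies in $[0,2\Delta]$. So in all three cases $e^{-4t\Delta}I\preceq H\preceq I$.

The matrix $\Delta I-L$ is entrywise nonnegative and equals one on edges. Expanding in its powers shows that, on an edge, $H_{ij}\ge te^{-t\Delta}$ for the heat kernel and $H_{ij}\ge t/(1+t\Delta)^2$ for the resolvent. Each factor of the product is entrywise nonnegative, with diagonal entries at least $e^{-2a_l\Delta}$. Thus $H_{ij}\ge te^{-2t\Delta}$ on edges in all three cases, and $\mathcal E_H$ contains the graph.

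Finally, $\|DH-HD\|\le t\|DL-LD\|$. This follows from Duhamel's formula, the resolvent identity and the product rule, respectively. The right side is at most $t\Delta|d|_{\mathcal E_H}\le\kappa|d|_{\mathcal E_H}$. ∎
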